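\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\tr}{tr}

\title{The number of solutions of the vertical tensor complementarity problem of odd order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In odd order, the solutions of the vertical tensor complementarity problem come in pairs $\pm x$. We ask how close to unique solvability such a problem can be in dimension $n$. Firstly, uniqueness up to sign for all constant terms is possible only when $n\le2$. Secondly, for almost every first tensor and every second tensor, an open set of constant terms gives at least $e^{c\sqrt n}$ real solutions. Finally, the exponent $\sqrt n$ is sharp: in every odd order and every even dimension, each tensor in some nonempty open set belongs to a pair that never has more than $e^{C\sqrt n}$ solutions. The constants $c,C>0$ do not depend on the order.
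\end{abstract}

\section{Introduction}

Unique solvability for all constant terms is a basic theme of complementarity theory. For the linear complementarity problem it characterizes the $P$-matrices \cite{CPS}. For the tensor complementarity problem of Song and Qi \cite{SQ}, Bai et al.\ \cite{BHW} showed that it holds for strong $P$-tensors.

Li and Wu \cite{LW} introduced the vertical tensor complementarity problem VTCP$(\tilde\A,\tilde q)$. Given a pair $\tilde\A=\{\A_1,\A_2\}$ of real tensors of order $m$ and dimension $n$, and a pair $\tilde q=\{q_1,q_2\}$ of vectors, it asks for $x\in\R^n$ with
\[
(q_1+\A_1x^{m-1})\wedge(q_2+\A_2x^{m-1})=0,
\]
where $\wedge$ is the componentwise minimum. They proved that pairs of type strong $VP$ give at most one solution. They also observed that no such pair has odd order, although pairs of type $VP$ do occur in odd order. The reason is that $x$ carries no sign constraint, so that $x$ and $-x$ solve the same problem when $m$ is odd.

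It is natural to ask whether this sign is the only obstacle. Let $N(\tilde\A)$ be the supremum over $\tilde q$ of the number of solutions. \emph{How small can $N(\tilde\A)$ be in odd order?} Two copies of the unit tensor give $2^n$, and squaring complex coordinates gives $2^{\lceil n/2\rceil}$. We prove the following for every odd $m\ge3$ and all $n$ above an absolute constant.
\begin{enumerate}
\item[(1)] For almost every $\A_1$ and every $\A_2$, we have $N(\tilde\A)\ge e^{\sqrt n/400}$.
\item[(2)] If $n$ is even, every $\A_1$ in some nonempty open set belongs to a pair of type $VP$ with $N(\tilde\A)\le e^{3\sqrt n}$.
\end{enumerate}

The closest earlier results are topological. Karasev \cite{K} and Blagojevi\'c and Karasev \cite{BK} used characteristic classes to find multiple points of arbitrary continuous maps from real projective spaces to Euclidean spaces and spheres. Applied to the VTCP, their criteria need no genericity, but they give at most linearly many solutions in $n$, and the classes vanish when $n$ is a power of two. Growth exponential in $\sqrt n$ is known for the \emph{complex multiplicity} of a zero in a generic family of polynomial systems, see Pukhlikov \cite{P}. A large complex multiplicity does not by itself give many real solutions, and the main step towards (1) is to produce them. The proof of (2) combines a degeneration along the Hopf circles with an adaptation of Pukhlikov's induction.

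Section 2 collects notation and standard facts. Section 3 studies the singular points of the maps that occur. Section 4 proves the two bounds, and Section 5 contains the conclusions.

\section{Preliminaries}

Let $\R^{[m,n]}$ be the space of real tensors of order $m\ge2$ and dimension $n$. For $\A\in\R^{[m,n]}$ put
\[
F_\A(x)=\A x^{m-1},\qquad \nu(\A)=\sup_{b\in\R^n}\#F_\A^{-1}(b).
\]
The assignment $\A\mapsto F_\A$ is a linear surjection onto the space $\mathcal F$ of homogeneous polynomial maps $\R^n\to\R^n$ of degree $d=m-1$. A pair is of \emph{type $VP$} \cite{LW} if each $x\ne0$ has an index $i$ with $F_{\A_1}(x)_iF_{\A_2}(x)_i>0$. ``Almost every'' refers to Lebesgue measure. A solution of a square system of equations is \emph{regular} if the Jacobian matrix is invertible there.

Let $\Phi$ be an analytic map between manifolds of equal dimension. Its multiplicity $\mult_x\Phi$ is the dimension of the ring of analytic germs at $x$ modulo the components of $\Phi-\Phi(x)$. It is unchanged by complexification. For systems vanishing at the origin we omit the subscript. The multiplicity of a complex polynomial system is Zariski upper semicontinuous in the coefficients, and
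\begin{equation}\label{add}
\mult(f',\xi\eta)\le\mult(f',\xi)+\mult(f',\eta),
\end{equation}
where $f'$ denotes all equations but the last. For a real map, put
\[
w(\Phi,y)=\sum_{x\in\Phi^{-1}(y)}\mult_x\Phi,
\]
the sum being over real points. Conservation of the number of complex zeros \cite[\S5]{AGV}, applied near each real point of a fiber, gives the following lemma.

\begin{lemma}\label{usc}
Let $\Phi_\lambda(x)$ be real analytic in $(\lambda,x)$. Suppose that $w(\Phi_{\lambda_0},y_0)$ is finite and that the fibers $\Phi_\lambda^{-1}(y)$ stay in a compact set for $(\lambda,y)$ near $(\lambda_0,y_0)$. Then $w(\Phi_\lambda,y)\le w(\Phi_{\lambda_0},y_0)$ near $(\lambda_0,y_0)$.
\end{lemma}

We also need Crofton's formula and some complex $K$-theory.

\begin{lemma}[\cite{H}]\label{crofton}
Let $V\subset\R P^{2r}$ be a submanifold of dimension $r$. A uniformly random projective subspace of codimension $r$ is almost surely transverse to $V$, and the mean number of intersection points is $\operatorname{vol}V/\operatorname{vol}\R P^r$.
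\end{lemma}

\begin{lemma}[\cite{Ad,At}]\label{kt}
Let $L$ be the complexified tautological line bundle of $\R P^{n-1}$. Then $L^2=1$, and $1-L$ has additive order $2^{\lfloor(n-1)/2\rfloor}$ in $K(\R P^{n-1})$. For compact $Z$, we have $K(Z\times\C P^{n-1})=K(Z)[u]/(u^n)$, where $1+u$ is the tautological line bundle. If a sum of line bundles $\lambda_i$ has a nowhere zero section, then $\prod_i(1-\lambda_i^{-1})=0$.
\end{lemma}

\section{Singular points of tensor maps}

In this section, we show that odd order forces a very singular point, and that generically such a point splits into many real solutions. We then bound multiplicities from above.

When $m$ is odd, the Jacobian matrix $DF_\A(x)$ is an odd function of $x$. Causin \cite{C} used $K$-theory to study spaces of matrices of corank at most one. The next lemma deals with large corank.

\begin{lemma}\label{corank}
Let $r\ge1$ be an integer with
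\begin{equation}\label{r}
r^2+r\log_2(2n)\le(n-1)/2 .
\end{equation}
Then every continuous odd map $J:S^{n-1}\to\R^{n\times n}$ takes a value of corank at least $r$.
\end{lemma}

\begin{proof}
Suppose not. On $\R P^{n-1}\times(\C P^{n-1})^r$, let $\ell_i=1+u_i$ be the tautological line bundles of the complex factors. Since $J$ is odd, $x\otimes v\mapsto J(x)v$ defines a section of $\operatorname{Hom}(L\otimes\ell_i,\C^n)$. For $i<j$, orthogonal projection defines a section of $\operatorname{Hom}(\ell_i,\ell_j)$. A common zero of all these sections would give $r$ orthogonal lines in the complexified kernel of some $J(x)$. So there is none, and Lemma \ref{kt} gives
\[
\prod_{i=1}^r\bigl(1-L(1+u_i)\bigr)^n\prod_{i<j}(u_j-u_i)=0 .
\]
Expand the left side over $\mathbb Z[L]/(L^2-1)$, and let $\alpha+\beta L$ be the coefficient of $\prod_iu_i^{n-i}$. Putting $L=1$ gives $\alpha+\beta=0$. Putting $L=-1$ and using the Vandermonde determinant gives
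\[
2\alpha=\det\left(2^{i+j-1}\binom n{i+j-1}\right)_{i,j=1}^r
=\pm2^{r^2}\prod_{i=1}^r\frac{\binom{n+r-i}r}{\binom{r+i-1}r}.
\]
The last equality follows from the dual Jacobi--Trudi and hook-content formulas for the $r\times r$ partition \cite[I.3]{Mac}. The exponent of $2$ in $\binom ab$ is at most $\log_2a$. Hence the exponent of $2$ in $\alpha$ is at most
\[
r^2+r\log_2(2n)-1<\lfloor(n-1)/2\rfloor .
\]
Thus the coefficient $\alpha(1-L)$ is nonzero in $K(\R P^{n-1})$, a contradiction.
\end{proof}

\begin{definition}
A point $x$ is a good point of corank $r$ of a smooth map $F$ between $n$-manifolds if
\begin{enumerate}
\item[(1)] $DF(x)$ has corank $r$, and $DF$ is transverse at $x$ to the manifold of matrices of corank $r$;
\item[(2)] the quadratic map $Q_x:\ker DF(x)\to\operatorname{coker}DF(x)$ induced by $\frac12D^2F(x)$ has no nonzero complex root.
\end{enumerate}
\end{definition}

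Both conditions are independent of the coordinates, see \cite[Chapter VI]{GG}.

\begin{lemma}\label{good}
Let $d\ge2$ and $r\ge1$. For almost every $F\in\mathcal F$, if $DF$ has corank at least $r$ at some nonzero point, then $F$ has a good point of corank $r$.
\end{lemma}

\begin{proof}
Fix $x\ne0$ and a linear form $\ell$ with $\ell(x)=1$. The map $y\mapsto\ell(y)^{d-1}By$ has derivative $B(I+(d-1)x\ell)$ at $x$, and the second factor is invertible. So $F\mapsto DF(x)$ is onto. By parametric transversality, for almost every $F$ the map $DF$ is transverse on $\R^n\setminus\{0\}$ to all the corank strata. Also, almost every $F$ has no nonzero root.

For such an $F$, near a point of corank $s\ge r$ the Schur complement of $DF$ is a submersion to the $s\times s$ matrices, with the same corank as $DF$. Hence the nonzero points of corank exactly $r$ form a nonempty manifold of dimension $n-r^2$.

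The pairs $(F,x)$ with $F(x)\ne0$ and $DF(x)$ of corank $r$ form a semialgebraic set of dimension at most $\dim\mathcal F+n-r^2$. Fix $x$ and $DF(x)$, and let $K$ be the kernel. Euler's identity gives $x\notin K$, so there is a projection $\pi$ onto $K$ with $\pi x=0$. Let $R:K\to\R^n$ be any quadratic map. Adding $\ell(y)^{d-2}R(\pi y)$ to $F(y)$ preserves $DF(x)$ and adds the class of $R$ to $Q_x$. Thus the resultant of $Q_x$ vanishes only on a proper algebraic subset of the affine space of maps with this derivative at $x$.

The pairs violating (2) therefore have dimension less than $\dim\mathcal F+n-r^2$. For almost every $F$, the corresponding points have dimension less than $n-r^2$, so a good point remains.
\end{proof}

The next lemma produces real solutions. Its proof uses the normalization of Kempf and Ness \cite{KN}, and counts zeros by integral geometry as in Edelman and Kostlan \cite{EK}.

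\begin{lemma}\label{quad}
Let $Q:\R^r\to\R^r$ be a homogeneous quadratic map with no nonzero complex root. Then there are a matrix $B$ and a vector $c$ such that $Q(u)+Bu+c=0$ has at least $\frac17e^{r/216}$ regular real solutions.
\end{lemma}

\begin{proof}
Write $Q_i(u)=u^TS_iu$ with $S_i$ symmetric. The group $SL_r(\R)\times SL_r(\R)$ acts on the source and target and preserves the resultant. So the closure of the orbit of $Q$ does not contain zero. Take a point of this closure that minimizes $\sum_i\|S_i\|_F^2$. Differentiating along the two factors shows that $(\tr S_iS_j)_{i,j}$ and $\sum_iS_i^2$ are scalar matrices. The conclusion of the lemma is an open condition on $Q$, invariant under the group and under scaling. We may therefore assume that
\begin{equation}\label{norm}
\tr S_iS_j=\delta_{ij},\qquad \sum_iS_i^2=I .
\end{equation}

Let $\xi$ be a standard Gaussian vector in $\R^r$, and let $G=DQ(\xi)DQ(\xi)^T$, so that $G_{ij}=4\xi^TS_iS_j\xi$. For any matrix $S$ we have $\E(\xi^TS\xi)^2\le(\tr S)^2+2\|S\|_F^2$. By \eqref{norm}, $\sum_{i,j}\|S_iS_j\|_F^2=r$, and Bessel's inequality gives $\sum_i(\tr S_i)^2\le r$. Since the length and the direction of $\xi$ are independent, we obtain
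\begin{equation}\label{mom}
\E\tr G=4r,\qquad \E\tr G^2\le48r,\qquad
\E\frac{|Q(\xi)|^2}{|\xi|^2}=\frac{\E|Q(\xi)|^2}{r+2}\le\frac{3r}{r+2}.
\end{equation}
For $\tau>0$ put
\[
Z_\tau=\det(I+\tau G)^{1/2}\left(1+\tau\frac{|Q(\xi)|^2}{|\xi|^2}\right)^{-(r+1)/2}.
\]
Jensen's inequality, \eqref{mom} and $s-s^2/2\le\log(1+s)\le s$ for $s\ge0$ give
\begin{equation}\label{gain}
\log\E Z_\tau\ge2\tau r-12\tau^2r-\tfrac32\tau r\ge\frac r{216}
\qquad\text{for }\frac1{72}\le\tau\le\frac1{36}.
\end{equation}

Now let $V\subset\R P^{2r}$ be parametrized by $v(u)=(1,u,Q(u)/6)$. The vector $v$ has distance at least one from the span of its partial derivatives. Hence the volume density of $V$ satisfies
\[
\frac{|v\wedge\partial_1v\wedge\cdots\wedge\partial_rv|}{|v|^{r+1}}
\ge\frac{\det\bigl(I+DQ(u)DQ(u)^T/36\bigr)^{1/2}}{\bigl(1+|u|^2+|Q(u)|^2/36\bigr)^{(r+1)/2}},
\]
where $\wedge$ here denotes the exterior product. Let $\xi_0$ be a standard Gaussian number independent of $\xi$. Then $u=\xi/\xi_0$ has density $(1+|u|^2)^{-(r+1)/2}/\operatorname{vol}\R P^r$. Use $|Q(u)|^2/(1+|u|^2)\le|Q(u)|^2/|u|^2$, and then \eqref{gain} conditionally on $\xi_0$. This gives
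\[
\frac{\operatorname{vol}V}{\operatorname{vol}\R P^r}
\ge\E Z_{1/(36\xi_0^2)}
\ge\Pr(1\le\xi_0^2\le2)\,e^{r/216}>\tfrac17e^{r/216},
\]
because the probability exceeds $0.15$. For almost every subspace of codimension $r$, the intersection with $V$ has an equation $Q(u)+Bu+c=0$, and its transverse points are the regular solutions. Lemma \ref{crofton} completes the proof.
\end{proof}

\begin{proposition}\label{split}
If a smooth map $F$ has a good point of corank $r$, then some equation $F(x)=b$ has at least $\frac17e^{r/216}$ regular solutions.
\end{proposition}

\begin{proof}
In suitable local coordinates, $F(u,v)=(\varphi(u,v),v)$ with $u\in\R^r$, $\varphi(0)=0$ and $D\varphi(0)=0$. Let $\varphi_2$ be the quadratic part of $\varphi$. Then $Q(u)=\varphi_2(u,0)$ satisfies the hypothesis of Lemma \ref{quad}. Take $B$ and $c$ from that lemma. Transversality says that the linear map $(u,v)\mapsto D_u\varphi_2(u,v)$ is onto, so $D_u\varphi_2(u_0,v_0)=B$ for some $(u_0,v_0)$. As $s\to0$,
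\[
s^{-2}\varphi\bigl(s(u_0+u),sv_0\bigr)\longrightarrow Q(u)+Bu+\varphi_2(u_0,v_0)
\]
in $C^1$ on compact sets. Regular solutions persist, so $b=(s^2(\varphi_2(u_0,v_0)-c),sv_0)$ works for small $s\ne0$.
\end{proof}

Next, we turn to upper bounds. Let $\C^M=E_1\oplus E_2$ with $M\ge1$. Let $X$ and $Y$ be the spaces of linear forms vanishing on $E_2$ and on $E_1$, respectively. Let $H$ be a finite-dimensional space of polynomials without constant or linear terms that contains every product $\xi\eta$ with $\xi\in X$, $\eta\in Y$. Put $\mathcal P=X\oplus Y\oplus H$. A system in $\mathcal P^M$ is called \emph{admissible} if the kernel of its derivative at the origin meets both $E_1$ and $E_2$ only in zero. Put
\begin{equation}\label{T}
\gamma=\frac{\log(2\sqrt M)}{\log(4/3)},\qquad
T_M=M^\gamma e^{(1+\pi^2/6)\sqrt M}.
\end{equation}

Pukhlikov \cite{P} proved a bound of the following kind when all quadratic terms are available, by specializing one equation to a product of two linear forms. We follow his idea. Only the products $\xi\eta$ are available here, which makes admissibility and the second case of the proof necessary.

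\begin{lemma}\label{mult}
The admissible systems of multiplicity greater than $T_M$ form a set of codimension at least $M$ in $\mathcal P^M$.
\end{lemma}

\begin{proof}
Let $\kappa=e^{-1/\sqrt M}$, so that $(3/4)^\gamma\le1-\kappa$. Define
\[
\Theta(a,b)=(a+1)^\gamma\kappa^{-a}\prod_{s=1}^b(1-\kappa^s)^{-1},
\]
which increases in both arguments. Since
\[
-\sum_{s\ge1}\log(1-\kappa^s)=\sum_{j\ge1}\frac1{j(e^{j/\sqrt M}-1)}\le\frac{\pi^2}6\sqrt M,
\]
we have $\Theta(a,b)\le T_M$ for $a<M$.

For $i+j+l=M$, let $\mathcal S_{i,j,l}\subset\mathcal P^i\times X^j\times Y^l$ be the Zariski open set of admissible systems whose last $j+l$ members are linearly independent. We call these the linear members. For an irreducible constructible set $B\subset\mathcal S_{i,j,l}$, let $\mu(B)$ be its minimal, and hence generic, multiplicity. Let $a$ be its codimension and $b$ its generic corank. It suffices to prove, by induction on $i$, that
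\begin{equation}\label{claim}
a<i\quad\Longrightarrow\quad\mu(B)\le\Theta(a,b).
\end{equation}
If $b=0$, then $\mu(B)=1$. Let $b\ge1$.

\emph{Removing one linear part.} We may change the first $i$ equations by $GL_i(\C)$ and add linear members to them. These operations form a connected group and preserve multiplicity and corank. By saturating $B$, we may assume that it is invariant. Let $B^\circ$ be its part of corank $b$.

For $f\in B^\circ$, the relations $\sum_t\lambda_t\,df_t(0)=0$ form a space of dimension $b$, and every nonzero relation involves one of the first $i$ equations. By invariance, the pairs $(f,\lambda)$ with $\lambda_i=1$ form a set of dimension $\dim B+b-1$. Replacing $f_i$ by $\sum_t\lambda_tf_t$ and retaining $\lambda$ injects this set into $(B^\circ\cap\{f_i\in H\})\times\C^{M-1}$. Hence $B^\circ\cap\{f_i\in H\}$ has a component of codimension at most $a-b$ in $\mathcal P^{i-1}\times H\times X^j\times Y^l$. In particular $a\ge b$, so $i\ge2$. This also settles the case $i=1$.

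Let $U$ be the image of this component after $f_i$ is deleted, and let $a_0$ be its codimension. Put $e=a-b-a_0$, so that $0\le e\le i-2$. For $f'\in U$, the kernel $K$ of $Df'(0)$ has dimension $b$ and meets $E_1$ and $E_2$ trivially. After shrinking $U$, the closed cone
\[
C_{f'}=\{f_i\in H:\mult(f',f_i)\ge\mu(B)\}
\]
has codimension at most $e$ for all $f'\in U$. After shrinking it again, we may fix complements $X'\subset X$ and $Y'\subset Y$ to the spans of the linear members. Their dimensions $\alpha,\beta$ have sum $i$. Both are positive, since otherwise $K$ would lie in $E_2$ or $E_1$.

\emph{Splitting the equation.} The products $\xi\eta$ with $\xi\in X'$, $\eta\in Y'$ form a closed cone of dimension $i-1$. It meets $C_{f'}$ in dimension at least $i-1-e\ge1$. Hence
\[
\{(f',\xi,\eta)\in U\times(X'\setminus0)\times(Y'\setminus0):\xi\eta\in C_{f'}\}
\]
has a component $W$ that dominates $U$ and has dimension at least $\dim U+i-e$. If $e<\beta$, then $\dim(C_{f'}\cap\xi Y')\ge\beta-e>0$ for every $\xi\ne0$, and such a $W$ can be chosen to dominate $U\times X'$. The symmetric statement holds if $e<\alpha$.

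Let $e_1,e_2$ be the codimensions of the images of $W$ in $U\times X'$ and $U\times Y'$. Each fiber of $W$ over $U$ lies in the product of its two projections, so $e_1+e_2\le e$. Let $B_1$ consist of the systems $(f',\xi+\xi_0)$, where $(f',\xi)$ lies in the first image and $\xi_0$ is a combination of the linear members in $X$. Then $B_1\subset\mathcal S_{i-1,j+1,l}$ is irreducible of codimension $a_0+e_1$. Define $B_2\subset\mathcal S_{i-1,j,l+1}$ in the same way. Both sets have corank at most $b$ and codimension at most $a-b<i-1$. By \eqref{add} at a generic point of $W$, and by induction,
\[
\mu(B)\le\mu(B_1)+\mu(B_2),\qquad \mu(B_1),\mu(B_2)\le\kappa^b\Theta(a,b).
\]
It remains to bound one of the two terms by $(1-\kappa^b)\Theta(a,b)$. There are two cases.
\begin{enumerate}
\item[(1)] Let $e<i/2$. By symmetry assume $e<\beta$, and choose $W$ to dominate $U\times X'$. Since $K\not\subset E_2$ and the linear members vanish on $K$, a generic $\xi\in X'$ is nonzero on $K$. So $B_1$ has generic corank $b-1$, and $\mu(B_1)\le\Theta(a,b-1)=(1-\kappa^b)\Theta(a,b)$.
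\item[(2)] Let $e\ge i/2\ge(a+1)/2$. By symmetry assume $e_1\le e/2$. Then $a_0+e_1+1\le a+1-e/2\le\frac34(a+1)$. So $\mu(B_1)\le(3/4)^\gamma\Theta(a,b)\le(1-\kappa^b)\Theta(a,b)$.
\end{enumerate}
This proves \eqref{claim}.
\end{proof}

\section{Number of solutions of the VTCP}

In this section, we apply the preceding results. We first determine the best partner of a given tensor.

\begin{proposition}\label{red}
For every pair, $N(\tilde\A)\ge\nu(\A_1)$. Equality holds if $F_{\A_2}=PF_{\A_1}$ for a $P$-matrix $P$. Such a pair is of type $VP$ when $F_{\A_1}$ has no nonzero real root.
\end{proposition}

\begin{proof}
Any finite subset of $F_{\A_1}^{-1}(b)$ consists of solutions when $q_1=-b$ and $q_2$ is large enough. If $F_{\A_2}=PF_{\A_1}$, then $x$ is a solution exactly when $y=q_1+F_{\A_1}(x)$ satisfies $y\wedge(Py+q_2-Pq_1)=0$. This linear complementarity problem has a unique solution \cite{CPS}, so the solution set is a fiber of $F_{\A_1}$. Finally, for $y\ne0$ some $y_i(Py)_i$ is positive \cite{CPS}.
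\end{proof}

\begin{proposition}
Let $m\ge3$ be odd. A pair with $N(\tilde\A)\le2$ exists if and only if $n\le2$.
\end{proposition}

\begin{proof}
For $n\le2$, take $\A_1=\A_2$ given by $x^{m-1}$ on $\R$, or by $|z|^{m-3}z^2$ on $\C$. Conversely, let $\nu(\A_1)\le2$. Then $F_{\A_1}$ has no nonzero root, and $F_{\A_1}/|F_{\A_1}|$ induces a continuous injection $\R P^{n-1}\to S^{n-1}$. For $n\ge3$, invariance of domain makes it a homeomorphism, although the fundamental groups differ.
\end{proof}

Now we give the lower bound.

\begin{theorem}\label{lower}
Let $m\ge3$ be odd, and let the integer $r\ge1$ satisfy \eqref{r}. There is an open set of full measure in $\R^{[m,n]}$ with the following property. For every $\A_1$ in this set and every $\A_2$, the VTCP$(\tilde\A,\tilde q)$ has at least $\frac17e^{r/216}$ solutions for all $\tilde q$ in a nonempty open subset of $\R^{2n}$.
\end{theorem}

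\begin{proof}
Consider the tensors $\A_1$ for which some equation $F_{\A_1}(x)=b$ has at least $\frac17e^{r/216}$ regular solutions. They form an open set. It has full measure by Lemmas \ref{corank} and \ref{good} and Proposition \ref{split}. For $q_1$ near $-b$, these solutions continue to solutions of $q_1+F_{\A_1}(x)=0$ in a fixed bounded set. They solve the VTCP whenever all entries of $q_2$ are large enough.
\end{proof}

The following example shows that the exceptional set cannot be removed from Theorem \ref{lower}.

\begin{example}
Let $m=3$, $n\ge3$ and $\A_1=\A_2=\A$, where
\[
\A x^2=(x_1^2-|x'|^2,\ 2x_1x'),\qquad x=(x_1,x').
\]
The VTCP reads $\A x^2=b$ with $b=(b_1,b')=-(q_1\wedge q_2)$. If $b'\ne0$, then $x'=b'/(2x_1)$, and $x_1^2-|b'|^2/(4x_1^2)=b_1$ determines $x_1^2>0$. So there are exactly two solutions for almost every $\tilde q$. For $b=(-1,0)$, however, the solution set is a sphere of dimension $n-2$.
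\end{example}

To prove that the exponent $\sqrt n$ is sharp, we need a special case of Mather's theorem on generic projections \cite{M}. We include the argument.

\begin{lemma}\label{mather}
Let $Z$ be a smooth semialgebraic submanifold of dimension $n-1$ in a real vector space. For almost every linear map $h$ from that space to $\R^n$, each fiber of $h|_Z$ has at most $n$ points.
\end{lemma}

\begin{proof}
Suppose that a set of maps of positive measure has $s$ distinct points in a fiber. By semialgebraic selection, such points $z_1,\dots,z_s$ can be chosen smoothly for $h$ in some open set. Fix such an $h$, and put
\[
W=\bigoplus_ih(T_{z_i}Z)+\Delta\subset(\R^n)^s,
\]
where $\Delta$ is the diagonal. Let $\ell$ be a linear form and $v\in\R^n$. Differentiating $h(z_1)=\dots=h(z_s)$ in the direction $\dot h=\ell(\cdot)v$ gives $(\ell(z_i)v)_i\in W$. Hence $W$ is stable under blockwise multiplication by $(\ell(z_i))_i$. Linear forms separate the $z_i$, so these multipliers generate the unital algebra $\R^s$. Since $\Delta\subset W$, we get $W=(\R^n)^s$. Thus $sn\le s(n-1)+n$, that is, $s\le n$.
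\end{proof}

\begin{theorem}\label{upper}
Let $m\ge3$ be odd and let $n$ be even. There is a nonempty open set of tensors $\A_1\in\R^{[m,n]}$ such that, whenever $F_{\A_2}=PF_{\A_1}$ for a $P$-matrix $P$, the pair $\tilde\A$ is of type $VP$ and
\[
N(\tilde\A)\le4nT_{n-1}=\exp\bigl((1+\pi^2/6)\sqrt n+O(\log^2n)\bigr).
\]
\end{theorem}

\begin{proof}
Write $n=2k$ and $M=n-1$, and identify the source $\R^n$ with $\C^k$. Let $h:\C^k\times\C^k\to\C^n$ be bilinear with Hermitian coefficient matrices, so that $h(z,\bar z)\in\R^n$. Let $g:\C^k\to\C^n$ be a homogeneous complex quadratic map. We study the real quadratic maps
\[
F_\varepsilon(z)=h(z,\bar z)+2\varepsilon\operatorname{Re}g(z)
\]
for small $\varepsilon>0$. They nearly collapse each circle $\{e^{i\phi}z\}$.

\emph{Step 1: the choice of $h$ and $g$.} For vectors $\zeta,\omega\in\C^k$ with $\zeta_1=\omega_1=1$ and $\tau\in\C$, put
\[
G(\zeta,\omega,\tau)=h(\zeta,\omega)+\tau g(\zeta).
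\]
This is a function of $M$ variables. At a point $p=(\zeta,\omega,0)$ with $G(p)\ne0$, let $G_p$ be the system of $M$ equations $G\equiv0$ modulo $\C G(p)$, with the origin moved to $p$. We claim that almost every $(h,g)$ has the following properties:
\begin{enumerate}
\item[(a)] $h(z,y)+tg(z)\ne0$ for all complex $z\ne0$ and $(y,t)\ne0$;
\item[(b)] $\mult G_p\le T_M$ for all such $p$, and likewise with any other index in place of $1$;
\item[(c)] for each $b\ne0$, the equation $h(z,\bar z)=b$ has at most $n$ solutions up to multiplication by $e^{i\phi}$.
\end{enumerate}
Property (c) is Lemma \ref{mather} for the manifold of Hermitian matrices $zz^*\ne0$. Hermitian matrices are Zariski dense among complex matrices, so it suffices to prove (a) and (b) for generic complex $(h,g)$. For (a), each triple $(z,y,t)$ imposes $n$ independent linear conditions on $(h,g)$. Up to the scalings $(\lambda z,\lambda\lambda'y,\lambda't)$, the triples depend on only $n-1$ parameters.

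For (b), the components of $G$ range over the span of all $\zeta_i\omega_j$ and $\tau\zeta_i\zeta_j$. This span is invariant under translations of the free coordinates of $\zeta$ and $\omega$. It has the form $\C\oplus\mathcal P$ as in Lemma \ref{mult}, where $E_1$ is the $\zeta$-space and $E_2$ is the $(\omega,\tau)$-space.

By (a), each $G_p$ is defined and admissible. Indeed, a kernel vector $(\omega',\tau')\in E_2$ gives $h(\zeta,\omega'-\lambda\omega)+\tau'g(\zeta)=0$ for some $\lambda$. So $\tau'=0$ and $\omega'=\lambda\omega$, and the first coordinate gives $\lambda=0$. A kernel vector $\zeta'\in E_1$ gives $h(\zeta'-\lambda\zeta,\omega)=0$ and vanishes for the same reason.

For fixed $p$ and fixed $G(p)$, the affine map $G\mapsto G_p$ is onto $\mathcal P^M$. By Lemma \ref{mult}, having an admissible $G_p$ of multiplicity above $T_M$ is a condition of codimension at least $M$ on $G$. Since $p$ depends on only $M-1$ parameters, (b) follows. Fix $(h,g)$ satisfying (a)--(c).

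\emph{Step 2: the fibers of $F_\varepsilon$.} Let $\mathcal M$ be the quotient of $(\C^k\setminus0)\times\C$ by the free circle action $(z,t)\mapsto(e^{i\phi}z,e^{-2i\phi}t)$. It is a real analytic manifold of dimension $n+1$. Define
\[
\Psi:\mathcal M\to\R^n\times\R,\qquad
\Psi[z,t]=\bigl(h(z,\bar z)+2\operatorname{Re}(tg(z)),\ |t|^2\bigr).
\]
Let $|b|=1$. By (c), the fiber over $(b,0)$ has at most $n$ points. Near one of them, say with $z_1\ne0$, use the coordinates $\rho=|z_1|^2$, $\zeta=z/z_1$ and $\tau=tz_1^2/|z_1|^2$. Complexify, writing $\omega,\sigma$ for $\bar\zeta,\bar\tau$. The equations become
\[
\rho\bigl(h(\zeta,\omega)+\tau g(\zeta)+\sigma\bar g(\omega)\bigr)=b,\qquad\tau\sigma=0,
\]
where $\bar g$ has the conjugate coefficients. By \eqref{add}, the multiplicity is at most the sum of those obtained with $\sigma=0$ and with $\tau=0$. These two systems are complex conjugate. Eliminating $\rho$ from the first gives $G_p$. Thus (b) yields
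\[
w(\Psi,(b,0))\le2nT_M .
\]

By (a), $|h(z,\bar z)|$ lies between two positive multiples of $|z|^2$. So the fibers of $\Psi$ over a small neighborhood of $S^{n-1}\times\{0\}$ stay in a compact set. Lemma \ref{usc} and the compactness of the sphere give an $\varepsilon>0$ such that $w(\Psi,(b,\varepsilon^2))\le2nT_M$ for all unit vectors $b$. We may also assume that $F_\varepsilon$ has no nonzero real root. The map $z\mapsto[z,\varepsilon]$ is a double covering of the regular level set $|t|^2=\varepsilon^2$, and it pulls the first $n$ components of $\Psi$ back to $F_\varepsilon$. Hence
\begin{equation}\label{fe}
w(F_\varepsilon,b)\le4nT_M\qquad\text{for }|b|=1 .
\end{equation}

\emph{Step 3: arbitrary odd order.} The map $|z|^{m-3}F_\varepsilon(z)$ is given by a tensor of order $m$. On $\R^n\setminus0$ it is the composition of $F_\varepsilon$ with the analytic diffeomorphism $z\mapsto|z|^{(m-3)/2}z$, so it also satisfies \eqref{fe}. For nearby tensors there is no nonzero real root, and the fibers over a neighborhood of the unit sphere stay in a compact annulus. By Lemma \ref{usc} and compactness, all sufficiently close tensors $\A_1$ satisfy \eqref{fe} as well. Homogeneity gives $\nu(\A_1)\le4nT_M$, and Proposition \ref{red} completes the proof.
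\end{proof}

Let $\nu^*(m,n)$ be the essential infimum over $\A_1$ of $\min_{\A_2}N(\tilde\A)=\nu(\A_1)$. The two theorems give the following contrast between even and odd orders.

\begin{corollary}
If $m$ is even, then $\nu^*(m,n)=1$. There is an absolute constant $n_0$ such that, for all odd $m\ge3$ and all $n\ge n_0$,
\[
\nu^*(m,n)\ge e^{\sqrt n/400},\qquad\text{and}\qquad
\nu^*(m,n)\le e^{3\sqrt n}\ \text{ if $n$ is even}.
\]
\end{corollary}

\begin{proof}
For even $m$, the map $|x|^{m-2}x$ has $w=1$ over the unit sphere, and the perturbation argument of Step 3 applies. For odd $m$, the largest $r$ satisfying \eqref{r} is $\sqrt{n/2}-O(\log n)$. It remains to note that $216\sqrt2<400$ and $1+\pi^2/6<3$.
\end{proof}

\begin{remark}
For odd $n\ge3$, append the component $x_n^{m-1}$ to a map from Theorem \ref{upper} in dimension $n-1$. This gives a pair of type $VP$ with $N(\tilde\A)\le8(n-1)T_{n-2}$. So pairs with $e^{O(\sqrt n)}$ solutions exist in every dimension, but for odd $n$ we do not obtain an open set of first tensors.
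\end{remark}

\begin{remark}
The lower bound also holds for a generic smooth map $f:\R P^{n-1}\to\R^{n-1}$. Apply Lemma \ref{corank} to the derivative of $x\mapsto(f([x]),|x|^2)$, use Thom's transversality theorem in place of Lemma \ref{good}, and then use Proposition \ref{split}. A result of Gromov \cite[p.~447]{G}, as stated in \cite{BK}, provides smooth maps with at most $4(n-1)$ points in each fiber. For large $n$, such maps therefore form a nowhere dense set.
\end{remark}

\section{Conclusions}

We have shown that the symmetry $x\mapsto-x$ of an odd-order VTCP costs much more than a factor of two. For almost every first tensor, no second tensor can prevent $e^{c\sqrt n}$ solutions on an open set of constant terms. In even dimensions, $\log\nu^*(m,n)$ has exact order $\sqrt n$, uniformly in the odd order $m$. We have not determined whether the upper bound holds on an open set of first tensors in odd dimensions, or whether it survives independent perturbations of both tensors.

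\end{document}
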